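# Minimax Test for Distributional Treatment Effects under Rough Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of whether a treatment changes the law of an outcome must separate the effect from confounding. Doubly robust tests do so when the nuisance functions can be estimated accurately, but the smallest detectable effect has been unknown when these functions are rough. We determine it. For Hölder classes of propensity scores, conditional outcome densities and effects, we find the minimax $L_2$ separation rate for equality of counterfactual densities. The bounds match up to constants, or up to one logarithm at three exceptional values of the propensity smoothness. The rate is not simply the slower of the classical density-testing rate and the rate for a counterfactual mean. It has a spectral regime, in which the optimal test first learns the outcome directions that confounding can affect, and in which no fixed-order U-statistic separates the hypotheses by its mean and variance. The same construction gives rate-optimal confidence intervals for the size of the effect that remain valid at the null.

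## 1 Introduction

A treatment can reshape an outcome distribution without moving its mean. This motivates the study of counterfactual densities [1] and of distances between them [2, 3]. The most basic question is whether two such densities are equal. In a randomized experiment this is a two-sample problem. If the difference is $\tau$-smooth on $[0,1]^q$, the smallest detectable $L_2$ distance has the order $n^{-2\tau/(4\tau+q)}$ identified by Ingster [4]. We ask what replaces this rate in an observational study.

Doubly robust methods give tests and confidence sets for distributional effects under confounding [2, 3, 5, 6, 7]. Their bias is a product of two nuisance errors, which their calibration theory typically takes to be $o(n^{-1/2})$. With $d$ covariates and nuisances of smoothness $\alpha$ and $\beta$, this asks for $\alpha/(2\alpha+d)+\beta/(2\beta+d)>1/2$. These results do not say what can be detected when the condition fails.

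Minimax theory for rough nuisances is available for scalar targets. Robins et al. [8, 9] proved that a counterfactual mean has rate $n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)}$ when $\alpha+\beta<d/2$, under a smoothness condition on the design. Related results cover conditional average effects at a point [10, 11]. To our knowledge, the corresponding rate for testing counterfactual densities has not been determined.

A density has infinitely many coordinates, and all of them share one propensity score. The confounding bias is therefore the image of a single function under a Hilbert–Schmidt operator. Such an operator has few large singular values. When its leading singular directions can be learned, the costly part of the bias correction is needed only along them. Our lower bound shows that the price of learning these directions, which resembles the detection threshold of a spiked matrix [12], is part of the minimax rate.

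Several of our tools have precedents. Test features have been chosen on one split and evaluated on another in two-sample problems [13] and in causal problems [14]. There they are chosen to make the estimated signal large, whereas ours are chosen to capture confounding. We also use the multiresolution truncation of polynomial functionals [15, 9], separate folds for separate nuisances [16], Catoni's mean estimator [17], and sign mixtures in the style of [4, 8].

The paper makes three contributions. First, we determine the minimax separation rate, allowing the effect to be smoother than the conditional densities. The result covers the effect on the treated for all $\alpha,\beta$, and the population effect for $\alpha\ge\beta$. Second, we construct a statistic that attains the rate and also estimates the size of the effect. Third, we show that fixed-order U-statistics fall polynomially short in the spectral regime.

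Section 2 sets out the model, Section 3 states the rate, and Section 4 constructs the test. The appendices contain all proofs.

## 2 Counterfactual densities and the smoothness model

We observe $n$ independent copies of $Z=(X,A,Y)\in[0,1]^d\times\{0,1\}\times[0,1]^q$. Write the density of $Z$ at $(x,i,y)$ as $g_i(x)p_i(y\mid x)$, where $p_i$ is the conditional outcome density in arm $i$. The covariate density is $f=g_0+g_1$, and the propensity of arm $i$ is $g_i/f$. Unmarked norms and inner products are those of Lebesgue $L_2$.

**Identification.** Under consistency, conditional exchangeability and positivity, the potential outcome $Y(i)$ has density
$$\theta_i(y)=\int p_i(y\mid x)f(x)\,dx .$$
Let $\theta_{\rm obs}$ be the density of $Y$. We consider two effects,
$$\Delta^{\rm pop}=\theta_1-\theta_0,\qquad \Delta^{\rm tr}=\theta_{\rm obs}-\theta_0 .$$
The first vanishes exactly when $Y(1)$ and $Y(0)$ have the same law. The second is $P(A=1)$ times the difference of their densities among treated units.

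**Smoothness.** Let $\mathcal H^r(L)$ be the Hölder ball of order $r$ and radius $L$, with $\mathcal H^0(L)$ the functions bounded by $L$. Fix $\alpha,\beta,\tau>0$, $\gamma\in[0,\tau]$ and $L\ge4$. Throughout, $\Delta$ denotes $\Delta^{\rm tr}$, or either of the two effects if $\alpha\ge\beta$.

**Assumption 2.1 (The model $\mathcal P$).**

1. $f\in\mathcal H^\alpha(L)$, $g_0\in\mathcal H^{\max(\alpha,\beta)}(L)$, and $g_0,g_1\ge1/L$.
2. For all $i,x,y$, we have $p_i(y\mid\cdot)\in\mathcal H^\beta(L)$ and $p_i(\cdot\mid x)\in\mathcal H^\gamma(L)$.
3. $\Delta\in\mathcal H^\tau(2L)$.

All these functions are unknown. When $\alpha\ge\beta$, the first condition says only that the covariate density and the propensities are $\alpha$-smooth and bounded below. When $\alpha<\beta$, it also asks the control design $g_0$ to be as smooth as the outcome model. The scalar theory imposes smoothness on this same function [9]. The third condition is automatic if $\gamma=\tau$. If $\gamma=0$, the conditional densities need no smoothness in $y$.

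## 3 The minimax separation rate

Set
$$a=\alpha/d,\qquad b=\beta/d,\qquad s=a+b,\qquad c=\gamma/q,\qquad t=\tau/q .$$
For $\xi\in[0,1/s]$, let $\nu(\xi)=\min\{1/t,(1-a\xi)/c\}$, with $\nu=1/t$ if $c=0$. Define
$$U(\xi)=1+\frac\xi2+\frac{\nu(\xi)}4,\qquad V(\xi)=2(1-a\xi)+\frac\xi2+\frac{\nu(\xi)}2,$$
$$N=\max\Big\{2+\frac1{2t},\ \ 1+\frac1{2s},\ \ \max_{0\le\xi\le1/s}\min\{U(\xi),V(\xi)\}\Big\}.\tag{1}$$
Call $a$ *exceptional* if $a\in\{1/4,\ 2c,\ c/(4c+1)\}$. Put $\ell_n=\log n$ in that case and $\ell_n=1$ otherwise.

**Theorem 3.1 (Minimax separation).** *Let $\rho_n=n^{-1/N}$. For each $\varepsilon\in(0,1)$ there are constants $C,c_0>0$ such that the following hold for all large $n$.*

*(i) There is a statistic $S_n$ with*
$$\sup_{P\in\mathcal P}P\big(\,|S_n-\|\Delta\||>C\ell_n\rho_n\big)\le\varepsilon .$$
*Hence the test that rejects $\Delta=0$ when $S_n>C\ell_n\rho_n$ has level $\varepsilon$, and has power at least $1-\varepsilon$ whenever $\|\Delta\|>2C\ell_n\rho_n$.*

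*(ii) For every test, the largest type-I error over $\{P\in\mathcal P:\Delta=0\}$ and the largest type-II error over $\{P\in\mathcal P:\|\Delta\|\ge c_0\rho_n\}$ sum to at least $1-\varepsilon$.*

Appendix B contains the proofs for this section. By part (i), $S_n\pm C\ell_n\rho_n$ is a confidence interval for $\|\Delta\|$ on the whole model, including the null. By part (ii), no such interval can have length $o(\rho_n)$ when $\varepsilon<1/2$.

The theorem says that an effect of size $\rho$ takes $\rho^{-N}$ observations to detect. To read (1), consider confounding that oscillates over $\rho^{-\xi}$ covariate cells. It can produce an effect of size $\rho$ in any of $\rho^{-\nu(\xi)}$ outcome directions. Examining all these directions takes $\rho^{-U(\xi)}$ observations, and finding the few that matter takes $\rho^{-V(\xi)}$. The test uses the cheaper strategy at each scale, and the hardest scale sets the rate.

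**Corollary 3.2 (Four regimes).** *Suppose $\gamma=0$ or $\gamma=\tau$, and let $\bar\nu=1/t$ or $\bar\nu=b/(st)$, respectively. Then $N=\max\{N_{\rm or},N_{\rm sc},\min(N_{\rm om},N_{\rm sp})\}$, where*
$$N_{\rm or}=2+\frac1{2t},\quad N_{\rm sc}=1+\frac1{2s},\quad N_{\rm om}=1+\frac1{2s}+\frac{\bar\nu}4,\quad N_{\rm sp}=\frac{2b}s+\frac1{2s}+\frac{\bar\nu}2 .$$

The *oracle* exponent $N_{\rm or}$ is that of a randomized experiment, and the *scalar* exponent $N_{\rm sc}$ is that of [8, 9]. The *omnibus* and *spectral* exponents $N_{\rm om}$ and $N_{\rm sp}$ arise from the interaction of the two problems.

**Remark 3.3 (Dependence on the two nuisances).** The scalar rate depends on $\alpha$ and $\beta$ only through their sum, but the distributional rate does not. Take $d=24$, $q=\tau=1$ and $\gamma=0$.

| $(\alpha,\beta)$ | $N_{\rm or}$ | $N_{\rm sc}$ | $N_{\rm om}$ | $N_{\rm sp}$ | $\rho_n$ | Regime |
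|---|---|---|---|---|---|---|
| $(3,3)$ | $5/2$ | $3$ | $13/4$ | $7/2$ | $n^{-4/13}$ | omnibus |
| $(4,2)$ | $5/2$ | $3$ | $13/4$ | $19/6$ | $n^{-6/19}$ | spectral |
| $(5,1)$ | $5/2$ | $3$ | $13/4$ | $17/6$ | $n^{-1/3}$ | scalar |

In the last row, testing the entire density is no harder than testing one mean. In the first row, the product of the two regression rates is only $n^{-1/5}$.

The spectral regime also limits the form of an optimal statistic. Say that $T$ has *order $R$* if it is a sum of bounded deterministic functions of at most $R$ observations each. These functions may depend on $n$ and on the parameters of the model.

**Proposition 3.4 (Fixed-order statistics).** *Suppose $N=V(\xi)<U(\xi)$ for some $\xi$. For every $R$ there are $\delta,c_0>0$ such that, uniformly over statistics $T$ of order $R$,*
$$\inf_{\|\Delta\|\ge c_0n^{-1/(N+\delta)}}E_PT\ \le\ \sup_{\Delta=0}E_PT+o(1)\sup_{\Delta=0}\sqrt{\operatorname{Var}_PT},$$
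*where $P$ ranges over $\mathcal P$.*

Thus, at a separation polynomially larger than $\rho_n$, the mean of $T$ can fail to clear its null range by even a small fraction of a standard deviation. The proposition is a low-degree bound in the sense of [18]. It does not cover data-dependent kernels, and the optimal test uses one.

## 4 Learning the confounded outcome directions

Write $\rho=\rho_n$. We use a fixed number of disjoint folds whose sizes are independent Poisson variables with mean $n_0\asymp n$. Their expected total is at most $n/2$, so the sample suffices with probability $1-o(1)$. We describe the construction for $\theta=\theta_0$, $g=g_0$ and $p=p_0$. If $\alpha\ge\beta$, then $g_1\in\mathcal H^\alpha(2L)$, and the construction applies equally to arm 1.

**Operator form.** Let $w=f/g$ be the inverse propensity, and let
$$(H\varphi)(y)=\int g(x)p(y\mid x)\varphi(x)\,dx .$$
Let $\Pi_j$ be the piecewise-polynomial detail projection in $x$ at resolution $k_j=2^{jd}$, and let $Q_D$ be the piecewise-polynomial projection in $y$ of rank $\asymp D$. Both are defined in Appendix A. Then
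$$\theta=Hw=\sum_{j\ge0}H\Pi_jw .$$
The finite-dimensional blocks of $H$ have unbiased estimators. The first lemma supplies a nearly unbiased estimator of $w$, and the second estimates the left singular directions of $H\Pi_j$.

**Lemma 4.1 (Debiased inverse propensity).** *Let $\bar b=\max(a,b)$. There are a constant $M$ and an event of probability $1-o(1)$, determined by a pilot fold, on which the following holds. For each $J\in[1,n^2]$, $M$ further folds give an estimator $\hat w_J$ such that, conditionally on the pilot and for all $\varphi\in L_2$,*
$$\|E\hat w_J-w\|_\infty\lesssim J^{-a-\bar b}\log^Mn+\frac1n,\qquad \operatorname{Var}\langle\varphi,\hat w_J\rangle\lesssim\Big(\frac1n+\frac{J\log^{2M}n}{n^2}\Big)\|\varphi\|^2 .$$

**Lemma 4.2 (Gram operator).** *Let $k_j>n$, $D\ge1$ and $G=Q_DH\Pi_jH^*Q_D$. Two folds give a symmetric operator $\hat G$ on the range of $Q_D$ such that*
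$$\|\hat G-G\|_{\rm op}\le C_1\sqrt{k_jD}/n$$
*with probability at least $1-2\exp(-\operatorname{rank}Q_D)$.*

**Tuning.** Define $\xi_j$ by $k_j=\rho^{-\xi_j}$, and keep the $O(\log n)$ levels with $\xi_j\le1/s$. Let $\xi_*$ maximize $\min(U,V)$. Let $m_j$ be the distance from $\xi_j$ to $\{0,\xi_*,N,1/s\}$, except that $m_j=0$ if $a$ is exceptional. For a small constant $\delta>0$, set
$$u_j=\rho^{\delta m_j},\qquad \bar D=\rho^{-1/t},\qquad D_j=\min\big\{\bar D,\ (k_j^{a}\rho u_j)^{-1/c}\big\},\qquad J_j=\rho^{-\kappa(\xi_j)-\delta}.$$
Here $D_j=\bar D$ if $c=0$, and
$$\kappa(\xi)=\frac1{2s}+z\Big(\frac1s-\xi\Big),\qquad z=\min\Big\{\frac b{2a},\frac12\Big\}.$$
The weights $u_j$ divide the error budget among the levels.

**Learned directions.** Call level $j$ *learned* if $\xi_j>N$ and $V(\xi_j)<U(\xi_j)$, and *full* otherwise. At a full level, let $F_j=Q_{D_j}$. At a learned level $k_j>n$, so Lemma 4.2 applies with $D=D_j$. There, let $F_j$ project onto the eigenvectors of $\hat G$ with eigenvalue above
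$$\Lambda_j=2C_1\sqrt{k_jD_j}/n+k_j^{2a}\rho^2u_j^2 .$$
We call the pilot folds and the folds used for $\hat G$ the *learning folds*.

**The statistic.** Identify each projection with its kernel. On a fresh fold, compute
$$\hat\theta^{(j)}=\frac1{n_0}\sum_{Z:\,A=0}(\Pi_j\hat w_{J_j})(X)\,F_j(Y,\cdot),\qquad \hat\theta=\sum_j\hat\theta^{(j)} .$$
Estimate $\theta_{\rm obs}$ by $n_0^{-1}\sum_ZQ_{\bar D}(Y,\cdot)$, and let $\hat\Delta$ be the appropriate difference of estimators. Form a second copy $\hat\Delta'$ by keeping the learning folds and replacing all others. Finally, set
$$S_n=\sqrt{\max\{\langle\hat\Delta,\hat\Delta'\rangle,0\}} .$$

**Proposition 4.3 (Bias and covariance).** *Let $\bar\Delta$ and $\Sigma$ be the mean and covariance operator of $\hat\Delta$ given the learning folds. If $\delta$ is small enough, then with probability $1-o(1)$,*
$$\|\bar\Delta-\Delta\|\lesssim\ell_n\rho,\qquad\|\Sigma\|_{\rm HS}\lesssim\ell_n^2\rho^2 .$$

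The three results of this section are proved in Appendix C.

## 5 Discussion

The difficulty of detecting a distributional effect depends on whether the outcome directions affected by confounding can be learned. Formula (1) quantifies this dependence, which has no counterpart for a scalar outcome.

Some questions remain. For $\Delta^{\rm pop}$ with $\alpha<\beta$, our lower bound still holds, but the upper bound does not apply, because $g_1$ can be rougher than the outcome model. Rough designs are known to change the rate in related problems [11]. We have not determined whether a logarithm is needed at the exceptional values of $a$. Finally, the test uses the parameters of the model, and Lemma 4.2 searches over a net of exponential size, so we make no claim of adaptivity or computational efficiency.

# Appendix

**Appendix organization.** Appendix A records standard facts. Appendix B proves the results of Section 3, using Proposition 4.3. Appendix C proves the results of Section 4 and does not rely on Appendix B.

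## A Notation and standard facts

**Constants.** Constants in $\lesssim$ depend only on $d,q,\alpha,\beta,\gamma,\tau,L$ and fixed tuning constants. All $o(1)$ terms are uniform over $\mathcal P$.

**Hölder balls.** For $r>0$, a function is in $\mathcal H^r(L)$ if its derivatives of order at most $\lceil r\rceil-1$ are bounded by $L$, and those of order $\lceil r\rceil-1$ are $(r-\lceil r\rceil+1)$-Hölder with constant $L$. Up to a change of radius, these classes are nested and are closed under products and under division by members bounded below. Thus $w$ is $\alpha$-smooth, and $gp$ is $\beta$-smooth in $x$ and $\gamma$-smooth in $y$.

**Projections.** Let $\mathsf E_j$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil\max(\alpha,\beta,\tau)\rceil$ on each of the $k_j$ dyadic cubes of side $2^{-j}$. Put $\Pi_0=\mathsf E_0$ and $\Pi_j=\mathsf E_j-\mathsf E_{j-1}$.

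Both $\mathsf E_j$ and $\Pi_j$ have rank $O(k_j)$ and are uniformly bounded on $L_\infty$. Their kernels $K$ satisfy $\int K(x,x')^2dx'\lesssim k_j$. For $j\ge1$, the range of $\Pi_j$ is an orthogonal sum of spaces of bounded dimension, one supported on each cube of level $j-1$. Taylor's theorem gives $\|\varphi-\mathsf E_j\varphi\|_\infty\lesssim k_j^{-r/d}$ for $r$-smooth $\varphi$ with $r\le\max(\alpha,\beta,\tau)$.

Let $Q_D$ be the analogue of $\mathsf E_j$ on $[0,1]^q$, at the finest level with at most $D$ cubes. It follows that
$$\|\Pi_jw\|\lesssim k_j^{-a},\quad\|H\Pi_j\|_{\rm HS}\lesssim k_j^{-b},\quad\|(I-Q_D)H\|_{\rm HS}\lesssim D^{-c},\quad\|(I-Q_D)\Delta\|\lesssim D^{-t}.\tag{2}$$

**Poisson samples.** A Poisson process with finite intensity $\mu$ is independent over disjoint sets. It satisfies $\operatorname{Var}\sum_Z\varphi(Z)=\int\varphi^2d\mu$ and $E\prod_Z(1+\varphi(Z))=\exp\int\varphi\,d\mu$.

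**Random vectors.** If $W_1,W_2$ are independent, with means $\mu_i$ and covariances $\Sigma_i$, then
$$\operatorname{Var}\langle W_1,W_2\rangle=\langle\mu_2,\Sigma_1\mu_2\rangle+\langle\mu_1,\Sigma_2\mu_1\rangle+\operatorname{tr}(\Sigma_1\Sigma_2).\tag{3}$$
The quantity $\|\operatorname{Cov}W\|_{\rm HS}^{1/2}$ is the Schatten 4-norm of the map $v\mapsto\langle v,W-EW\rangle$ into $L_2(P)$. It is therefore subadditive in $W$ under arbitrary dependence.

**A bound on $N$.** Taking $\xi=1/s$ in (1) gives
$$N\ge\frac1{2s}+\min\Big\{1,\frac{2b}s\Big\}+\frac{\nu(1/s)}4,\qquad\text{where}\quad\nu(1/s)\ge\frac b{st}>0.\tag{4}$$
In particular, $N>1+1/(2s)$ whenever $b\ge a$.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1(i)

Condition on learning folds for which Proposition 4.3 holds. Write $\bar\rho=\ell_n\rho_n$, $\mu=\|\bar\Delta\|$ and $T=\langle\hat\Delta,\hat\Delta'\rangle$. Then $ET=\mu^2$, and (3) gives $\operatorname{Var}T\lesssim\mu^2\bar\rho^2+\bar\rho^4$. By Chebyshev's inequality,
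$$|T-\mu^2|\le C_\varepsilon(\mu\bar\rho+\bar\rho^2)$$
with probability at least $1-\varepsilon/2$.

If $\mu\ge\bar\rho$, use $|S_n-\mu|\le|T-\mu^2|/\mu$. Otherwise, use $|S_n-\mu|\le|T-\mu^2|^{1/2}$. In both cases $|S_n-\mu|\le C'_\varepsilon\bar\rho$. Since $|\mu-\|\Delta\||\lesssim\bar\rho$, the claim follows. ∎

### B.2 A family of hard distributions

Let $\phi$ and $\psi$ be nonzero smooth functions, compactly supported in $(0,1)^d$ and $(0,1)^q$, bounded by one and with integral zero. Divide the two cubes into $k$ and $D$ congruent subcubes. Let $\phi_i$ and $\psi_l$ be the copies of $\phi$ and $\psi$ on these subcubes, with unchanged height. For sign vectors $\lambda$ and $\eta$, put $\Phi_\lambda=\sum_i\lambda_i\phi_i$ and $v_\eta=\sum_l\eta_l\psi_l$, and define
$$g_0=\tfrac12,\qquad g_1=\tfrac12(1+\omega\Phi_\lambda),\qquad p_0(y\mid x)=1+\sigma\Phi_\lambda(x)v_\eta(y),\qquad p_1=1.\tag{5}$$
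Then $\theta_1=\theta_{\rm obs}=1$, and both effects equal $-\frac12\omega\sigma\|\phi\|^2v_\eta$. Let $P_*$ be the law with $\omega=\sigma=0$.

Given $\rho\in(0,1)$, $\xi\in[0,1/s]$ and a small constant $c_1$, choose
$$k\asymp\rho^{-\xi},\qquad D\asymp\rho^{-\nu(\xi)},\qquad\omega=c_1\rho^{a\xi},\qquad\sigma=c_1\rho^{1-a\xi}.\tag{6}$$
Each of $\omega k^a$, $\sigma k^b$, $\sigma D^c$ and $\omega\sigma D^t$ is $O(c_1)$. Hence (5) belongs to $\mathcal P$ for small $c_1$, and $\|\Delta\|\asymp c_1^2\rho$. The same holds with $D=1$. Replacing either $\omega$ or $\sigma$ by zero gives a null law in $\mathcal P$.

### B.3 Proof of Theorem 3.1(ii)

Let $\rho=\rho_n$. We may give the test a Poisson$(2n)$ number of observations, since this number is at least $n$ with probability $1-o(1)$. The two errors sum to at least $1-\frac12\sqrt{\chi^2}$, where $\chi^2$ is the divergence of any mixture of alternatives from any mixture of nulls. It therefore suffices to make $\chi^2$ arbitrarily small by the choice of $c_1$.

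All signs below are independent and uniform, and primes denote independent copies. The overlap $h=D^{-1}\sum_l\eta_l\eta_l'$ satisfies
$$Ee^{xh}\le e^{x^2/(2D)}\quad(x\in\mathbb R),\qquad Ee^{xh^2}\le(1-2x/D)^{-1/2}\quad(0\le x<D/2).\tag{7}$$

**Lemma B.1 (One cell).** *Consider a Poisson process with intensity $\mu$. Let $|\varphi|\le1/2$ and $\int\varphi\,d\mu=0$. Put $L_\pm=\prod_Z(1\pm\varphi(Z))$ and $\bar L=(L_++L_-)/2$. There is $\iota\in[0,2\int\varphi^2d\mu]$ such that, for all real $x$,*
$$\sum_{\lambda,\lambda'=\pm1}E\Big[\frac{L_\lambda L_{\lambda'}}{4\bar L}\Big]e^{\lambda\lambda'x}\le e^{\iota x+x^2/2}.$$

*Proof.* The four weights are nonnegative and sum to $E\bar L=1$. Under them, $\lambda\lambda'$ has mean
$$\iota=E\frac{(L_+-L_-)^2}{2(L_++L_-)}\le E\big(\sqrt{L_+}-\sqrt{L_-}\big)^2=2-2\exp\int\big(\sqrt{1-\varphi^2}-1\big)d\mu\le2\int\varphi^2d\mu .$$
Hoeffding's lemma completes the proof. ∎

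Set $A_\omega=n\omega^2\|\phi\|^2/k$ and $A_\sigma=n\sigma^2\|\phi\|^2\|\psi\|^2/k$. We distinguish three cases, according to which term attains the maximum in (1).

**Case 1: $N=\min\{U(\xi),V(\xi)\}$ for some $\xi$.** Take the alternatives (5)–(6), and the nulls obtained by setting $\sigma=0$. Relative to $P_*$, the likelihood ratio in cell $i$ is $L_{\lambda_i}K^\eta_{\lambda_i}$, where
$$L_\pm=\prod_{A=1}\{1\pm\omega\phi_i(X)\},\qquad K^\eta_\pm=\prod_{A=0}\{1\pm\sigma\phi_i(X)v_\eta(Y)\}.$$
Under $P_*$, the treated and control factors are independent, and $E[K^\eta_{\lambda_i} K^{\eta'}_{\lambda_i'}]=\exp(\lambda_i\lambda_i'A_\sigma h)$. The null mixture has likelihood ratio $\bar L$ in each cell. Given $\eta$, both mixtures are products over cells. Lemma B.1, with $\iota\le2A_\omega$, followed by Cauchy–Schwarz and (7), gives
$$1+\chi^2\le E\exp\big(k\iota A_\sigma h+\tfrac12kA_\sigma^2h^2\big)\le\exp\Big(\frac{4k^2A_\omega^2A_\sigma^2}D\Big)\Big(1-\frac{2kA_\sigma^2}D\Big)^{-1/4}.$$
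Since $n=\rho^{-N}$,
$$\frac{k^2A_\omega^2A_\sigma^2}D\lesssim c_1^8\rho^{4(U(\xi)-N)}\le c_1^8,\qquad\frac{kA_\sigma^2}D\lesssim c_1^4\rho^{2(V(\xi)-N)}\le c_1^4 .$$

**Case 2: $N=1+1/(2s)$.** By (4), $a>b$. Use (5)–(6) with $\xi=1/s$, but with $D=1$ and $\eta=1$. Take the nulls obtained by setting $\omega=0$. Lemma B.1, now applied to the control factors, gives
$$1+\chi^2\le\exp\big(2kA_\sigma A_\omega+\tfrac12kA_\omega^2\big).$$
Here $\omega\le\sigma$, so $A_\omega\lesssim A_\sigma$. Also $kA_\sigma A_\omega\lesssim c_1^4\rho^{2+1/s-2N}=c_1^4$.

**Case 3: $N=2+1/(2t)$.** Take the null $P_*$. For the alternatives, change only $p_0$, to $1+c_1\rho v_\eta(y)$ with $D\asymp\rho^{-1/t}$. These laws are in $\mathcal P$ because $\gamma\le\tau$, and they have $\|\Delta\|\asymp c_1\rho$. By (7),
$$1+\chi^2=E\exp(nc_1^2\rho^2\|\psi\|^2h)\le\exp\{c_1^4n^2\rho^4/(2D)\}=\exp\{O(c_1^4)\}.$$

In each case $\chi^2\to0$ as $c_1\to0$, uniformly in $n$. ∎

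### B.4 Proof of Corollary 3.2

In both cases $U$ and $V$ are affine, with $V(0)=N_{\rm or}$, $U(1/s)=N_{\rm om}$ and $V(1/s)=N_{\rm sp}$. Their slopes satisfy $U'=V'/2+a+1/4$. If $V'>0$, both functions increase, so the inner maximum in (1) is attained at $1/s$. If $V'\le0$, then $\min(U,V)\le N_{\rm or}$ everywhere, so the third term affects neither formula. ∎

### B.5 Proof of Proposition 3.4

Use (5)–(6) with the given $\xi$ and $\rho=n^{-1/(N+\delta)}$. One observation has density $1+e$ relative to $P_*$, where
$$e=\Phi_\lambda(X)\{\omega A+\sigma(1-A)v_\eta(Y)\}.$$
Let $e_0$ be the same function with $\omega=0$, and put $\mathcal L(e)=\sum_{|I|\le R}\prod_{i\in I}e(Z_i)$. Since $E_*e=0$, a statistic of order $R$ has mean $E_*[T\mathcal L(e)]$ under the perturbed law. For the same reason,
$$E_*[\mathcal L(e)\mathcal L(e')]=\sum_{r\le R}\binom nr(E_*ee')^r.$$

Let $W$ be the average of $\mathcal L(e)-\mathcal L(e_0)$ over the signs. Then $E_*W=0$. The average means of $T$ under the alternatives and under the nulls thus differ by at most $(\operatorname{Var}_*T\cdot E_*W^2)^{1/2}$. Since $P_*$ is a null law, it remains to show that $E_*W^2\to0$.

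Write $\tilde h=k^{-1}\sum_i\lambda_i\lambda_i'$, $\bar\omega=\omega^2\|\phi\|^2/2$ and $\bar\sigma=\sigma^2\|\phi\|^2\|\psi\|^2/2$. Then $E_*ee'=\tilde h(\bar\omega+\bar\sigma h)$ and $E_*ee_0'=E_*e_0e_0'=\tilde h\bar\sigma h$. Khintchine's inequality gives
$$E_*W^2=\sum_{r=1}^R\binom nrE[\tilde h^r]\,E\big[(\bar\omega+\bar\sigma h)^r-(\bar\sigma h)^r\big]\le C_R\sum_{r=1}^R\sum_{i<r}x_1^{r-i}x_2^i,$$
where
$$x_1=\frac{n\omega^2}{\sqrt k}\asymp\rho^{2(U(\xi)-N)-\delta},\qquad x_2=\frac{n\sigma^2}{\sqrt{kD}}\asymp\rho^{-\delta}.$$
The sum tends to zero if $(R+1)\delta<2(U(\xi)-N)$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

**Reduction to monomials.** Let $\hat g$ be the histogram estimator of $g$ from the pilot fold, on about $\sqrt n$ cubes and clipped to $[1/L,L]$. Bernstein's inequality and a union bound give $\|1-g/\hat g\|_\infty\lesssim n^{-r_0}$ with probability $1-o(1)$, where $r_0=\min\{1/5,\min(\alpha,1)/(2d)\}$. Take $M=\lceil1/r_0\rceil$. On this event, uniformly in $x$,
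$$w=\frac f{\hat g}\sum_{i<M}\Big(1-\frac g{\hat g}\Big)^i+O(1/n).$$
The main term is a linear combination of the monomials $fg^i$, $i<M$, whose coefficients are known bounded functions. It suffices to estimate each monomial with the stated bias and variance.

**The estimator.** Fix $i$, and put $f_0=f$ and $f_1=\dots=f_i=g$. Let $j_0$ be the largest level with $k_{j_0}\le n$. Set $R_0=\mathsf E_{j_0}$ and $R_l=\Pi_{j_0+l}$ for $1\le l\le\bar l=\lceil\alpha^{-1}\log_2n\rceil$. From fold $r$, form
$$\hat f_{r,l}=n_0^{-1}\sum R_l(X,\cdot),$$
summing over all points if $r=0$ and over controls otherwise. Then $E\hat f_{r,l}=R_lf_r$ and $\sup_xE\hat f_{r,l}(x)^2\lesssim2^{dl}$.

Let $B=\max(1,J/n)$, so that $B\le n$. We estimate $fg^i$ by the sum of $\prod_{r=0}^i\hat f_{r,l_r}$ over those tuples in $\{0,\dots,\bar l\}^{i+1}$ for which
$$2^{d(\sum_rl_r-\max_rl_r)}\le B.\tag{8}$$

**Bias.** Without the restriction (8), the mean would be $\prod_r\mathsf E_{j_0+\bar l}f_r=fg^i+O(1/n)$. For $l\ge1$, the norm $\|R_lf_r\|_\infty$ is $O((n2^{dl})^{-a})$ if $r=0$, and $O((n2^{dl})^{-\bar b})$ otherwise. For $l=0$ it is $O(1)$.

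A tuple that violates (8) has at least two nonzero entries. If it has exactly two, both satisfy $2^{dl}>B$, so its mean is $O((nB)^{-a-\bar b})$. If it has three or more, its mean is $O(n^{-a-2\bar b}B^{-a})$, which obeys the same bound because $B\le n$. There are $O(\log^Mn)$ tuples and $nB\ge J$. This proves the bias bound.

**Variance.** Group the tuples satisfying (8) by the first index $r_*$ at which the maximum is attained, together with the entries $(l_r)_{r\ne r_*}$. There are $O((1+\log B)^M)$ groups. Within a group, $l_{r_*}$ runs over an interval ending at $\bar l$. The group therefore sums to $\tilde f\prod_{r\ne r_*}\hat f_{r,l_r}$, where $\tilde f$ is the empirical version of $\tilde Rf_{r_*}$ and $\tilde R$ is the sum of the $R_l$ over that interval. This $\tilde R$ is an orthogonal projection, and it is bounded on $L_\infty$ because the sum telescopes.

Every factor $\hat f$ of this product has a bounded mean. By the Poisson variance formula, it also satisfies $\operatorname{Var}\langle\varphi,\hat f\rangle\lesssim\|\varphi\|^2/n$ for all $\varphi$.

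Now replace the factors by their means one at a time, starting with $\tilde f$. Each resulting difference is one centered factor, multiplied by bounded means and by independent random factors with $r\ne r_*$. Conditioning on the latter, its inner product with $\varphi$ has second moment at most a constant times
$$\frac{\|\varphi\|^2}n\prod_{r\ne r_*}2^{dl_r}\le\frac{B\|\varphi\|^2}n .$$
Summing standard deviations over the groups bounds the variance by a constant times $(1+\log B)^{2M}B\|\varphi\|^2/n$. The cases $J\le n$ and $J>n$ give the two terms in the lemma. ∎

### C.2 Proof of Lemma 4.2

For $v\in L_2([0,1]^q)$ and a given fold, define
$$\zeta(v)=\frac1{n_0}\sum_{Z:\,A=0}v(Y)\,\Pi_j(X,\cdot).$$
Since $gp$ is bounded,
$$E\zeta(v)=\Pi_jH^*v,\qquad\|\operatorname{Cov}\zeta(v)\|_{\rm op}\lesssim\|v\|^2/n,\qquad\|H^*v\|_\infty\lesssim\|v\|.\tag{9}$$

Fix a unit vector $v$ in the range of $Q_D$, and compute $\zeta(v)$ and $\zeta'(v)$ on the two folds. For each cube $I$ of level $j-1$, let $T_I=\int_I\zeta(v)\zeta'(v)$. These variables are independent, and $\sum_IET_I=\langle v,Gv\rangle$. The range of $\Pi_j$ has bounded dimension on $I$, so (9) gives $E\int_I\zeta(v)^2\lesssim1/n+1/k_j\lesssim1/n$. By Cauchy–Schwarz and the independence of the folds,
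$$\sum_IET_I^2\le W:=Ck_j/n^2 .$$

Following Catoni [17], let $\Psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, so that $e^{\pm\Psi(x)}\le1\pm x+x^2/2$. Put $r=\operatorname{rank}Q_D$, $\mu=\sqrt{8r/W}$ and $\hat T(v)=\mu^{-1}\sum_I\Psi(\mu T_I)$. Independence gives
$$E\exp\{\pm\mu(\hat T(v)-\langle v,Gv\rangle)\}\le\exp(\mu^2W/2).$$
Hence $|\hat T(v)-\langle v,Gv\rangle|\le\sqrt{8rW}$ with probability at least $1-2e^{-4r}$.

Take a $1/4$-net of the unit sphere with at most $9^r$ points. The last bound holds on the whole net with probability at least $1-2e^{-r}$. Let $\hat G$ minimize, over symmetric operators, the maximum of $|\langle v,\hat Gv\rangle-\hat T(v)|$ on the net. Then $|\langle v,(\hat G-G)v\rangle|\le2\sqrt{8rW}$ on the net, and so $\|\hat G-G\|_{\rm op}\le4\sqrt{8rW}$. ∎

### C.3 Proof of Proposition 4.3

Take $\delta\le1$. Since $0<\kappa\le1/s\le2N-2$, we have $J_j\in[1,n^2]$. Also $D_j\ge\rho^{-\nu(1/s)}$, which grows polynomially in $n$. The conclusions of Lemmas 4.1 and 4.2 therefore hold at all relevant levels with probability $1-o(1)$. Condition on learning folds for which they do.

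**Margins.** Suppose $a$ is not exceptional. The function $\min(U,V)$ is concave and piecewise affine, with slopes among
$$\tfrac12,\qquad\tfrac12-2a,\qquad\tfrac12-\tfrac a{4c},\qquad\tfrac12-2a-\tfrac a{2c}.$$
The last two occur only if $c>0$, and none is zero. Hence $\min(U,V)(\xi)\le N-\delta_0|\xi-\xi_*|$ for some $\delta_0\in(0,1/2]$. Moreover, $\nu\le1/t\le2N-4$ gives $U(\xi)\le N-(N-\xi)/2$. Consequently,
$$U(\xi_j)\le N-\delta_0m_j\ \text{ at full levels},\qquad V(\xi_j)\le N-\delta_0m_j\ \text{ at learned levels}.\tag{10}$$
If $a$ is exceptional, then $m_j=0$, and (10) follows from (1) and the same bound on $U$.

In both cases $\sum_ju_j\lesssim\ell_n$. For nonexceptional $a$, this is because $u_j$ decays geometrically in $j$ away from four points. If any level is learned, then $1+1/(2s)\le N<1/s$, so $s<1/2$.

Fix a level and drop the index $j$ from $k,\xi,m,u,D,J,F,\Lambda$. We have $m\le\min(\xi,1/s-\xi)$ and $D\le\rho^{-\nu(\xi)}u^{-C}$. Call a quantity *small* if it is bounded by a constant times
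$$\rho^{2+\delta_1m}u^{-C}\qquad\text{or}\qquad\rho^{2+\delta_1-2\delta}u^{-C},$$
where $\delta_1>0$ and $C$ do not depend on $\delta$, $j$ or $n$. Since $u=\rho^{\delta m}$ and $m\le1/s$, a small quantity is $O(\rho^2u^2)$ once $\delta$ is small enough.

**Bias at one level.** With $Q=Q_D$ and $\bar Q=Q_{\bar D}$,
$$\bar QH\Pi_jw-E\hat\theta^{(j)}=(\bar Q-Q)H\Pi_jw+(Q-F)H\Pi_jw+FH\Pi_j(w-E\hat w_J).\tag{11}$$

The first term vanishes if $D=\bar D$. Otherwise, (2) bounds its norm by a constant times $D^{-c}k^{-a}=\rho u$.

The second term vanishes at a full level. At a learned level, $\|\hat G-G\|_{\rm op}\le\Lambda/2$. So $\langle v,Gv\rangle\le3\Lambda/2$ for unit vectors in the range of $Q-F$, and $\langle v,Gv\rangle\ge\Lambda/2$ for unit vectors in the range of $F$. The first of these facts and (10) give
$$\|(Q-F)H\Pi_jw\|^2\lesssim k^{-2a}\Lambda\lesssim\rho^{2+N-V(\xi)}u^{-C}+\rho^2u^2\lesssim\rho^2u^2 .$$
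The second fact and $\operatorname{tr}G\lesssim k^{-2b}$ give
$$\operatorname{rank}F\le2\operatorname{tr}(G)/\Lambda\lesssim\rho^{-2(1-s\xi)}u^{-2}.\tag{12}$$

For the third term, note that $(a+\bar b)\kappa(\xi)$ equals $1-b\xi$ if $a\ge b$, and equals $1-s\xi/2\ge1-b\xi$ otherwise. Lemma 4.1 and $1/n\le\rho^2$ then give
$$\|E\hat w_J-w\|_\infty\lesssim\rho^{1+a\delta}k^b\log^Mn+1/n\lesssim\rho k^b/\log n.\tag{13}$$
By (2), the third term has norm $O(\rho/\log n)$. Thus (11) has norm $O(\rho u+\rho/\log n)$.

**Covariance at one level.** Since $\rho\le k^{-s}$, (2) and (13) imply $\|\Pi_jE\hat w_J\|\lesssim k^{-a}$. By Lemma 4.1, the covariance of $\Pi_j\hat w_J$ has operator norm $O(\vartheta)$, where
$$\vartheta=\frac1n+\frac{\rho^{-\kappa(\xi)-2\delta}}{n^2}.$$
For $v$ in the range of $F$, we have $\langle v,\hat\theta^{(j)}\rangle=\langle\zeta(v),\Pi_j\hat w_J\rangle$. This is an inner product of independent vectors in dimension $O(k)$. By (3) and (9),
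$$\operatorname{Var}\langle v,\hat\theta^{(j)}\rangle\lesssim\frac{k^{-2a}+k\vartheta}n\|v\|^2+\vartheta\|\Pi_jH^*v\|^2 .$$
The Hilbert–Schmidt norm is monotone on positive operators. With $r=\operatorname{rank}F$, it follows that $\|\operatorname{Cov}\hat\theta^{(j)}\|_{\rm HS}\lesssim T_1+T_2+T_3+T_4$, where
$$T_1=\frac{\sqrt r\,k^{-2a}+k^{-2b}}n,\quad T_2=\frac{\sqrt r\,k}{n^2},\quad T_3=\frac{\sqrt r\,k\,\rho^{-\kappa(\xi)-2\delta}}{n^3},\quad T_4=\frac{\rho^{-\kappa(\xi)-2\delta}}{n^2}.$$
We show that each term is small.

*Term $T_1$.* We have $r\lesssim\bar D$ and $\sqrt{\bar D}/n\le\rho^2$. Hence $T_1\lesssim\rho^{2+2\min(a,b)\xi}$.

*Term $T_2$.* At a full level, $T_2\lesssim\rho^{2+2(N-U(\xi))}u^{-C}$, which is small by (10). At a learned level, (12) and $2N\ge2+1/s$ give $T_2\lesssim\rho^{2+(1-s)(1/s-\xi)}u^{-1}$, which is small because $s<1/2$.

*Term $T_3$.* At a full level, it suffices to show that $2+\nu(\xi)/2+\xi+\kappa(\xi)\le3N-2z$. Put $z'=2z/(1+2z)=\min(b/s,1/2)$. Expanding both sides verifies the identity
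$$2+\frac{\nu(\xi)}2+\xi+\kappa(\xi)=2(1-z)U(\xi)+(1+2z)\Big\{\frac1{2s}+z'+\frac{z'\nu(\xi)}4\Big\}.$$
By (4) and $\nu(\xi)\le1/t$, the expression in braces is at most $N-z'$. Since $U(\xi)\le N$, the right side is at most $3N-2z$.

At a learned level, we use (12) instead. Since $\kappa(\xi)\le1/s-\xi/2$ and $s<1/2$,
$$2+(1-s\xi)+\xi+\kappa(\xi)\le3+\frac1s+\Big(\frac12-s\Big)\xi\le2+\frac3{2s}\le3N-1 .$$

*Term $T_4$.* It suffices that $2+\kappa(0)=2+(1+2z)/(2s)<2N$. If $a>b$, then $z<1/2$, and this follows from $N\ge1+1/(2s)$. If $a\le b$, it follows from the strict inequality after (4).

Thus $\|\operatorname{Cov}\hat\theta^{(j)}\|_{\rm HS}^{1/2}\lesssim\rho u_j$.

**Summation.** By (2), the discarded levels contribute at most a constant times $\sum_{k_j>\rho^{-1/s}}k_j^{-s}\lesssim\rho$ to $\theta$. Summing (11) over the $O(\log n)$ retained levels, and using the subadditivity recorded in Appendix A, gives
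$$\|E\hat\theta-\bar Q\theta\|\lesssim\ell_n\rho,\qquad\|\operatorname{Cov}\hat\theta\|_{\rm HS}^{1/2}\lesssim\ell_n\rho .$$
The same bounds hold for arm 1 when $\alpha\ge\beta$. The estimator of $\theta_{\rm obs}$ is unbiased for $\bar Q\theta_{\rm obs}$, and its covariance has Hilbert–Schmidt norm $O(\sqrt{\bar D}/n)=O(\rho^2)$.

Taking the relevant difference yields $\|\bar\Delta-\bar Q\Delta\|\lesssim\ell_n\rho$ and $\|\Sigma\|_{\rm HS}\lesssim\ell_n^2\rho^2$. Finally, (2) gives $\|\Delta-\bar Q\Delta\|\lesssim\bar D^{-t}=\rho$. ∎
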